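# Time-invariant memoryless feedback balances the inverted pendulum under any delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed proportional-derivative feedback cannot balance an inverted pendulum beyond a critical delay. Long delays are therefore handled with a predictor, a clock or some other controller memory. We prove that none of these is necessary. For every given delay we construct a time-invariant Lipschitz function of the delayed state, a ReLU network with twelve units, that stabilizes the linearized pendulum globally exponentially, for all continuous initial histories. The nonlinear pendulum is stabilized locally. More generally, piecewise linear laws of this kind exist, at every delay, for each stabilizable linear plant that has one or two unstable poles, real and simple, and a controllable negative real pole. This includes the cart-pole and the controllable double pendulum on a cart. The law depends on the delay. For the pendulum its gain grows exponentially with the delay, and we show that this is unavoidable.

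## 1 Introduction

### 1.1 Motivation

Schlaginhaufen [1] trains a feedback policy for the inverted pendulum

$$\ddot\varphi(t)=\frac gl\sin\varphi(t)-\frac{b}{ml^2}\dot\varphi(t)+\frac{1}{ml^2}\,\pi\big(\varphi(t-\tau),\dot\varphi(t-\tau)\big)\tag{1.1}$$

by treating the closed loop as a delay differential equation. Section 6.7.1 of that thesis states that this approach fails for large delays, where the controller would have to read its own past inputs. The conference version [2] makes the same claim.

For linear policies the claim is a classical theorem. Without friction, no gains stabilize (1.1) once $\tau\ge\sqrt{2l/g}$ [3, 4]. By linearization, the same bound applies to exponential stabilization by any continuously differentiable policy. A ReLU network, however, need not be differentiable at the equilibrium. This raises the question whether the critical delay limits memoryless feedback as such, or only its smooth instances.

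### 1.2 Prior work

The known ways to stabilize the equilibrium beyond the critical delay enlarge the controller. Predictor feedback stores the input history [5], and sequential predictors use a chain of auxiliary systems whose length grows with the delay [6]. Act-and-wait control handles long delays by switching the gain with a clock [7, 8]. An additional delayed measurement raises the critical delay by a finite amount [9]. Linear memoryless feedback copes with arbitrary delays if no pole lies in the open right half-plane [10].

The closest result is due to Sieber [11]. He showed that a delayed relay can stabilize a saddle to a periodic orbit, however large the delay. The motion then converges to an oscillation instead of the equilibrium, and stability is local around that oscillation. Intermittent models of human balance [12, 13] switch the control off near the stable manifold. The analysis in [13] is restricted to histories with no pending input. We take from these works the ideas of acting only in sectors and of letting the passage near the saddle absorb the delay.

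Our treatment of rapid oscillations is inspired by the counting of sign changes in [14, 15], but uses no theorem from there.

### 1.3 Contribution

We show that the pendulum has no critical delay for time-invariant, Lipschitz, memoryless feedback. Theorem 2.1 proves this for all stabilizable linear plants with one or two simple real unstable poles and a controllable negative real pole.

The free decay of the stable mode serves as a timer, and makes it possible to design one contracting cycle. The main difficulty is that an arbitrary initial history can mislead this timer. We prove that solutions which keep switching quickly decay faster than any exponential in the unstable mode. For the pendulum, every solution therefore either converges to zero directly or locks onto the designed cycle.

Section 3 treats a saddle with an explicit law. Section 4 adds a second unstable pole. Section 5 completes the proof, returns to (1.1), and bounds the necessary gain from below.

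## 2 Memoryless delayed feedback

We first fix the setting and state the main result. Then we collect three properties of homogeneous closed loops.

### 2.1 Basics and main result

Consider

$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=\pi(x(t-\tau)),\qquad x_0=\psi\in\mathcal C([-\tau,0],\mathbb R^n).\tag{2.1}$$

For continuous $\pi$, the method of steps gives a unique solution on $[0,\infty)$. We write $|\cdot|$ for the maximum norm, $x_t=x(t+\cdot)$ for the history, and $\|\cdot\|$ for the supremum norm. The closed loop is *globally exponentially stable* (GES) if $\|x_t\|\le Me^{-\gamma t}\|\psi\|$ for some $M,\gamma>0$ and all $\psi$.

We call $\pi(x(t))$ the *command* at time $t$. It *arrives* at time $t+\tau$. A solution of $\dot x=Ax$ is a *free motion*. A law $\pi$ is *homogeneous* if it is continuous and $\pi(cx)=c\pi(x)$ for $c\ge0$. Piecewise linear functions are continuous with finitely many pieces, so they are globally Lipschitz and are represented exactly by ReLU networks [16].

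**Theorem 2.1** *Let $(A,B)$ be stabilizable, and assume the following.*

*(i) $A$ has one or two eigenvalues in the open right half-plane, and they are real and simple.*

*(ii) There are $\mu>0$ and a row vector $\ell$ with $\ell A=-\mu\ell$ and $\ell B\ne0$.*

*Then for every $\tau>0$ there is an odd, homogeneous, piecewise linear $\pi$ for which (2.1) is GES.*

Eigenvalues on the imaginary axis are allowed with any multiplicity. For this class of laws, (ii) cannot simply be dropped. In dimension one such a law is linear, and a linear law stabilizes $\dot x=\lambda x+u$ only if $\lambda\tau<1$ [17].

### 2.2 Homogeneous closed loops

**Lemma 2.2** *Let $\pi$ be homogeneous.*

*(a) If every solution of (2.1) converges to zero, then (2.1) is GES.*

*(b) If (2.1) is GES, there are $M,\gamma>0$ such that, with a locally bounded measurable term $\Delta(t)$ added to the right-hand side,*

$$\|x_t\|\le Me^{-\gamma t}\|\psi\|+M\sup_{0\le s\le t}e^{-\gamma(t-s)}|\Delta(s)|.$$

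*(c) If $x$ solves (2.1), then $e^{\gamma t}x(t)$ solves (2.1) with $A+\gamma I$ and $e^{\gamma\tau}\pi$.*

**Proof** Since $|\pi(x)|\le L|x|$, solutions grow at most exponentially.

(a) The closure of $\{x_\tau:\|\psi\|\le1\}$ is compact by the Arzelà–Ascoli theorem. Each of its points has a neighborhood that is mapped into the ball of radius $1/2$ at some time. A finite subcover gives $T$ such that every $\psi$ has a time $t\in[\tau,T]$ with $\|x_t\|\le\|\psi\|/2$. Iteration proves the claim.

(b) Choose $T$ with $\|x_T\|\le\|\psi\|/4$ when $\Delta=0$. The law is uniformly continuous on bounded sets. Hence there is $\varepsilon>0$ such that $\|\psi\|\le1$ and $|\Delta|\le\varepsilon$ imply $\|x_T\|\le1/2$. By scaling,

$$\|x_T\|\le\tfrac12\max\{\|\psi\|,\ \varepsilon^{-1}\sup\nolimits_{[0,T]}|\Delta|\},$$

and we iterate again.

(c) This follows by differentiation. □

Applying (b) to $\sup_{s\le t}e^{\gamma s}|x(s)|$ shows that exponential stability survives all perturbations with

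$$|\Delta(t)|\le\varepsilon\max_{t-h\le s\le t}|x(s)|,\qquad M\varepsilon e^{\gamma h}\le1/2.\tag{2.2}$$

## 3 Stabilization of a saddle

In this section we study

$$\dot p=\lambda p+u,\qquad\dot q=-\mu q+u,\qquad\lambda,\mu>0.\tag{3.1}$$

We begin with an estimate that holds for a whole class of laws. Then we construct one member of this class and follow all of its solutions.

### 3.1 Fast passages

We use the notation

$$\nu=\lambda+\mu,\quad P=e^{-\lambda t}p,\quad Q=e^{\mu t}q,\quad r=q/p,\quad\theta=p-q.$$

Along a free motion, $P$ and $Q$ are constant and $r$ decays like $e^{-\nu t}$. Fix $0<\eta\le e^{-2\nu\tau}$ and define the sectors

$$S_+=\{p>0,\ q<\eta p\},\qquad S_-=-S_+.$$

A law is *sectorial* if $\pi\le0$ on $S_+$, $\pi\ge0$ on $S_-$, $\pi=0$ elsewhere, and $|\pi(x)|\le L|p|$ for some $L$. In this subsection the state $x$ may have further coordinates besides $p$ and $q$.

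We need four elementary facts.

**(F1)** We have $\dot\theta=\nu p-\mu\theta$. Hence $\theta>0$ persists as long as $p\ge0$.

**(F2)** If $u\le0$, then $P$ and $Q$ are nonincreasing. If also $p,\theta>0$, then $e^{\nu t}r$ is nonincreasing, because $\dot r=-\nu r+u\theta/p^2$.

**(F3)** Suppose $q(s)\le p(s)\le0$ and $u\le0$ on $[s,t]$, with $t\le s+2\tau$. Then $q(t)\le\eta p(t)\le0$, so $x(t)$ lies in neither sector. To see this, compare the two variation-of-constants formulas, using $e^{-\mu h}\ge\eta e^{\lambda h}$ for $0\le h\le2\tau$.

**(F4)** Suppose $p\ge0$ and $u(t)\le-\tau^{-1}e^{\lambda\tau}p(t-\tau)$ for all large $t$. Then $p=0$ for all large $t$. Indeed, $P$ is nonincreasing, so

$$P(t+\tau)\le P(t)-\tau^{-1}\int_{t-\tau}^tP\le0.$$

This is a standard oscillation argument [18].

A *fast passage* is a pair of times $t_1<t_2\le t_1+2\tau$ at which the solution lies in opposite sectors.

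**Proposition 3.1** *Let $\pi$ be sectorial.*

*(a) If a solution has fast passages at arbitrarily late times, then $p$ decays faster than any exponential.*

*(b) A solution that is defined on $\mathbb R$ and bounded on $(-\infty,0]$ has no fast passage.*

**Proof** We first show that each fast passage is caused by an earlier one. Let $x(t_1)\in S_+$ and $x(t_2)\in S_-$, so that $\theta(t_1)>0>\theta(t_2)$. At the last zero $s$ of $\theta$ before $t_2$ we have $\dot\theta(s)\le0$. By (F1), $p(s)=q(s)\le0$.

Hence the first zero $z$ of $p$ after $t_1$ satisfies $z\le s$. Since $P>0$ on $[t_1,z)$ and $P(z)=0$, the input is negative at times arbitrarily close to $z$ from the left. By (F3), it is positive somewhere in $[s,t_2]$. These two inputs were commanded in $S_+$ and $S_-$, respectively. So for each $\varepsilon>0$ there is a fast passage inside $[t_1-\tau,t_2-\tau]$ that starts after $z-\tau-\varepsilon$. The opposite direction is symmetric.

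Suppose the equation holds from time $t_1-N\tau$ on, with $N\ge1$. Put $I=[t_1,t_1+2\tau]$ and $\varepsilon=\tau/(2N)$. Repeating the argument gives points $z_0,\dots,z_N\in I$ with

$$P(z_k-k\tau)=0,\qquad z_{k+1}>z_k-\varepsilon.$$

Consequently $\sum_k|z_{k+1}-z_k|\le2\tau+2N\varepsilon=3\tau$. For $\beta>0$ define

$$m_k=\max_{s\in I}e^{-\beta|s-z_k|}\,|P(s-k\tau)|.$$

We integrate $|\dot P(t)|\le L|P(t-\tau)|$ starting from the zero $z_k-k\tau$, and obtain

$$m_k\le(L/\beta)\,e^{\beta|z_{k+1}-z_k|}\,m_{k+1}.$$

Therefore

$$\max_{I-k\tau}|P|\le e^{5\beta\tau}(L/\beta)^{N-k}\max_{I-N\tau}|P|,\qquad0\le k\le N.\tag{3.2}$$

For (a), take $N=\lfloor t_1/\tau\rfloor$, so that $I-N\tau\subset[0,3\tau]$. For $\beta>L$, (3.2) gives $|P(t)|\le C_\beta(L/\beta)^{t/\tau}$ on $[\tau,t_1]$, with $C_\beta$ independent of $t_1$. Both $t_1$ and $\beta$ can be arbitrarily large.

For (b), the last maximum in (3.2) is $O(e^{\lambda N\tau})$. Taking $\beta>Le^{\lambda\tau}$, $k=0$ and $N\to\infty$ gives $p(t_1)=0$, which is impossible in a sector. □

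### 3.2 The feedback law

Set

$$\eta=e^{-2\nu\tau},\qquad\eta_0=\tfrac14\eta e^{-\nu\tau},\qquad\delta=\tfrac\tau2\min\{1-e^{-\nu\tau},\,(2e^{5\nu\tau})^{-\lambda/\mu}\},\qquad\eta_1=\eta e^{-\nu\delta},$$

$$K=\frac{e^{\lambda\tau}}\tau,\qquad H=\frac{e^{\lambda\tau}}{\eta\int_0^\delta\min\{1-e^{-\nu t},\,e^{-\nu t}-e^{-\nu\delta}\}\,dt}.$$

With $[a]_+=\max\{a,0\}$, our law is

$$\begin{aligned}\pi(x)&=\sigma(-x)-\sigma(x),\\ \sigma(p,q)&=K\big[\min\{p,\ p-q/\eta_0\}\big]_++H\big[\min\{\eta p-q,\ q-\eta_1p\}\big]_+.\end{aligned}\tag{3.3}$$

It is odd, homogeneous and sectorial. The first term gives $\pi=-Kp$ where $pq<0$. The second term produces a short pulse when $r$ passes through $(\eta_1,\eta)$. Since $[\min\{a,b\}]_+=[[a]_+-[a-b]_+]_+$, the law is a ReLU network with hidden layers of eight and four units.

A *trigger time* is a time $t_0\ge0$ with $q(t_0)=\eta p(t_0)\ne0$ and zero command on $[t_0-\tau,t_0]$.

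**Lemma 3.2** *A solution with a trigger time converges to zero.*

**Proof** By symmetry and scaling, let $t_0=0$ and $x(0)=(1,\eta)$. On $[0,\tau]$ the motion is free, with $r=\eta e^{-\nu t}>\eta_0$. Thus only the second term of $\sigma$ acts, and it acts only during $(0,\delta)$.

This pulse arrives during $(\tau,\tau+\delta)$. By the choice of $H$, it lowers $P$ strictly from $1$ to $0$. In other words, $e^{-\lambda s}|u(s)|$ has integral one there, and so

$$-e^{2\nu\tau}\le Q(\tau+\delta)\le1-e^{\nu\tau}<0.$$

While the pulse arrives, (F2) gives $r<\eta_1$. The commands issued during this time therefore lie in $[-Kp,0]$, and they are negative just before $\tau+\delta$. They arrive during $[2\tau,2\tau+\delta]$, and lower $P$ by a positive amount of at most $Ke^{-\lambda\tau}\delta=\delta/\tau$. Hence on $[\tau+\delta,2\tau+\delta]$,

$$-\delta/\tau\le P\le0,\qquad e^{\nu\tau}-1\le-Q\le2e^{3\nu\tau},$$

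and $P(2\tau+\delta)<0$. Because $\delta/\tau<1-e^{-\nu\tau}$, we have $q<\eta p\le0$ on this interval. No command is issued there.

The motion is then free until $r=\eta$ at some time $T>2\tau+\delta$. This is a trigger time, with $x(T)=-\Gamma(1,\eta)$ for some $\Gamma>0$. The product $|p|^\mu|q|^\lambda=|P|^\mu|Q|^\lambda$ is constant along free motions, so

$$\Gamma^\nu\le(\delta/\tau)^\mu(2e^{3\nu\tau})^\lambda\eta^{-\lambda}<1.$$

The solution repeats this cycle forever, scaled by $-\Gamma$ each time. □

### 3.3 Global stability

**Theorem 3.3** *For all $\lambda,\mu,\tau>0$, the law (3.3) makes (3.1) GES. For every $\gamma\in(0,\mu)$, a law of the same form achieves the decay rate $\gamma$.*

**Proof** By Lemma 2.2(a), it suffices to show that every solution converges to zero. There are three cases.

*Case 1: the solution avoids both sectors on an interval $[s-\tau,s]$ with $s\ge0$.* The motion after $s$ is free. If $p(s)=0$, it stays free and converges to zero. Otherwise $r(s)\ge\eta$, and $r$ decreases to $\eta$. This gives a trigger time, and Lemma 3.2 applies.

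*Case 2: there is no such interval, and both sectors are visited at arbitrarily late times.* Every interval of length $\tau$ contains a visit, so there are arbitrarily late fast passages. By Proposition 3.1(a), $p$ and $u$ tend to zero, and then so does $q$.

*Case 3: there is no such interval, and eventually only one sector is visited, say $S_+$.* Then eventually $u\le0$. Since $P$ is nonincreasing and is positive at arbitrarily late times, eventually $p>0$.

If $q\le0$ at some late time, this persists and the command is $-Kp$ from then on. That contradicts (F4). Thus $Q$ remains positive, and $\int^\infty e^{\mu t}|u|\,dt<\infty$. It follows that $q\to0$ and $p=P_\infty e^{\lambda t}+o(1)$ with $P_\infty\ge0$. If $P_\infty>0$, then $r\to0$ and the command tends to $-\infty$, contradicting integrability. Hence $x\to0$.

For the last claim, apply the result to $(\lambda+\gamma,\mu-\gamma)$ and use Lemma 2.2(c). □

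## 4 Two unstable poles

We now add a second unstable mode to (3.1):

$$\dot p=\lambda p+u,\qquad\dot w=\kappa w+u,\qquad\dot q=-\mu q+u,\qquad0<\kappa<\lambda.\tag{4.1}$$

We write this as $\dot x=Ax+\mathbf 1u$ with $x=(p,w,q)$. Two difficulties appear. The pulses must also cancel $w$, and a sectorial law does nothing on the unstable axis $p=q=0$. We solve the first by letting the pulse size depend on the state, and the second by a small perturbation.

### 4.1 The feedback law

Put $y=p-w$, so that $\dot y=\kappa y+(\lambda-\kappa)p$. Let $a=(\lambda-\kappa)/\nu\in(0,1)$, and choose $\eta\le e^{-2\nu\tau}$ so small that

$$\eta^a<\tfrac12(1-a),\qquad\nu\eta e^{\nu\tau}<\lambda-\kappa.\tag{4.2}$$

Set $\hat\eta=\eta e^{-\nu\tau}$, $\eta_0=\hat\eta/4$ and $R=2e^{(\lambda-\kappa)\tau}$. Further, let

$$c_1=\min\{1/2,\ (\lambda-\kappa)(1-e^{-\lambda\tau})/\lambda\},\qquad K=e^{\lambda\tau}/(c_1\tau).$$

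Define

$$U=\{|q|<\eta p,\ |w|<Rp\},\qquad\Sigma=\partial U\setminus\{0\}.$$

The ratios $|q|/p$ and $|w|/p$ decay exponentially along free motions. Hence each point of $U$ off the $p$-axis equals $e^{At}x$ for a unique $x\in\Sigma$ and $t>0$.

Fix a continuous function $h$ of integral one that is positive on $(0,1)$ and zero elsewhere. Given a homogeneous $c:\Sigma\to(0,\infty)$ and $\delta\in(0,\tau/4)$, define

$$\sigma_0(x)=K\big[\min\{p,\ y,\ p-q/\eta_0\}\big]_+,\qquad\sigma_1(e^{At}x)=c(x)\,\delta^{-1}h(t/\delta)\quad(x\in\Sigma,\ t>0),$$

with $\sigma_1=0$ at all other points. With $\sigma=\sigma_0+\sigma_1$, put

$$\pi_\varepsilon(x)=\sigma(-x)-\sigma(x)+\operatorname{sign}(w)\big[\varepsilon|w|-|p|-|q|\big]_+.\tag{4.3}$$

These laws are odd and homogeneous, and $\pi_0$ is sectorial. In this section, a *trigger time* is a time $t_0$ with $x(t_0)\in\pm\Sigma$ and zero command on $[t_0-\tau,t_0]$.

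**Lemma 4.1** *One can choose $c$, $\delta$ and $\varepsilon_0>0$ such that, for $0\le\varepsilon<\varepsilon_0$, every solution with a trigger time converges to zero. Moreover, such a solution has a later trigger time $T$ with $r>\eta$ on $[T-5\tau/4,T)$ and $r(T)=\eta$.*

**Proof** Let the trigger time be $0$, with state $x\in\Sigma$. The motion is free on $[0,\tau]$. Write

$$(\hat p,\hat w,\hat q)=e^{A\tau}x,\qquad d=1-\hat w/\hat p\in[-1,3],\qquad\hat r=\hat q/\hat p\in[-\hat\eta,\hat\eta].$$

We look for $c(x)=(1+\rho)\hat p$ with $\rho>0$. By scaling, it suffices to consider the compact set of $x\in\Sigma$ with $|x|=1$.

*Step 1: an instantaneous pulse.* Ignore $\sigma_0$, and let the whole pulse arrive at time $\tau$. The state jumps to $-\hat p\,(\rho,\ \rho+d,\ 1+\rho-\hat r)$, where $r>1$. It then moves freely for longer than $2\tau$, until $r=\eta$. Denote by $d'$ and $\hat p'$ the quantities belonging to minus this final state. Solving the free motion gives

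$$1-d'=\Phi:=\hat\eta^a\Big(1+\frac d\rho\Big)\Big(\frac{\rho}{1+\rho-\hat r}\Big)^a,\qquad\frac{\hat p'}{\hat p}=\Gamma:=\rho^{\mu/\nu}\Big(\frac{1+\rho-\hat r}{\hat\eta}\Big)^{\lambda/\nu}.$$

If $0<\Phi<1$, the final state lies in $-\Sigma$.

Let $d>0$. Then $\Phi\to\infty$ as $\rho\to0$, and $\Phi\to\hat\eta^a<1/2$ as $\rho\to\infty$. Wherever $\Phi\ge1/2$, (4.2) gives $1+d/\rho>1/(1-a)$. At such points $\rho<d/a$, and

$$\rho\,\partial_\rho\log\Phi<\frac\rho{\rho+d}-(1-a)<0.$$

Hence, for $d_*\in(0,1/2)$, the equation $\Phi=1-d_*$ has a unique root $\rho_*(d,\hat r)<d/a$. This root is continuous in $(d,\hat r)$, and $\Phi\le1-d_*$ for $\rho\ge\rho_*$. We fix $d_*$ so small that $\Gamma<1/2$ whenever $\rho\le2d_*/a$.

Let $\Sigma_0=\{x\in\Sigma:r=\eta,\ d_*/2\le d\le1\}$. Take a continuous scale-invariant $\chi:\Sigma\to[0,1]$ that vanishes on $\Sigma_0$ and equals one where $d\le0$ or $r\le\eta/2$. With a constant $\Lambda\ge2$, define

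$$\rho(x)=\rho_*(\max\{d,d_*/2\},\hat r)+\Lambda\chi(x).$$

The function $\Phi$ increases with $d$, and $0<\Phi\le\hat\eta^a$ when $d\le0$. Therefore

$$d'\in[d_*,1)\ \text{ on }\Sigma,\qquad d'=d_*\ \text{ on }\Sigma_0.\tag{4.4}$$

*Step 2: the commands of $\sigma_0$ before the pulse arrives.* If $r(0)\ge\eta/2$, then $r>\eta_0$ on $[0,\tau]$ and there are no such commands. Otherwise they have size at most $K\hat p$ and arrive during $[\tau,2\tau]$. We include them in the idealized cycle of Step 1.

In this second case $c(x)\ge\Lambda\hat p$. After the jump, the state divided by $c(x)$ is thus within $O(1/\Lambda)$ of the free motion from $-\mathbf 1$, on bounded time intervals. That motion reaches $r=\eta$ after a time of at least $2\tau$, and ends with $1-d'=\hat\eta^a$.

We fix $\Lambda$ so large that (4.4) remains valid and every idealized cycle has $r>\eta$ on $(\tau,5\tau/2]$. By compactness, the cycle lengths are bounded and the strict inequalities hold with uniform margins.

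*Step 3: a pulse of finite width.* For $0\le s\le1$, the true solution satisfies

$$x(\tau+\delta s)=e^{A\tau}x-c(x)\Big(\int_0^sh\Big)\mathbf 1+O(\delta).$$

We claim that the commands issued during $[\tau,\tau+\delta]$ have integral $o(1)$ as $\delta\to0$, uniformly in $x$. The contribution of $\sigma_0$ is $O(\delta)$.

The function $\sigma_1$ has size $O(1/\delta)$, and is supported within $O(\delta)$ of the planes $q=\pm\eta p$ and $w=\pm Rp$. None of these planes is parallel to $\mathbf 1$. So $\sigma_1$ contributes only when $\int_0^sh$ lies in one of four intervals of length $O(\delta)$. The map $s\mapsto\int_0^sh$ is a homeomorphism of $[0,1]$, so these $s$ form a set of uniformly vanishing measure. The corresponding times have measure $o(\delta)$, which proves the claim.

By the method of steps, the true solution stays uniformly close to the idealized cycle after $\tau+\delta$. It issues no command until it reaches $r=\eta$, and this happens after time $5\tau/2$. That moment is a trigger time $T$ with the stated properties.

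Now fix $\delta$ small. By (4.4), after one cycle the trigger state lies in $\pm\Sigma_0$. After two cycles, and from then on, $|d-d_*|\le d_*/2$. Each further cycle multiplies $\hat p$ by at most $3/4$, so the solution converges to zero.

Finally, $|p|+|q|\ge\varepsilon_0|w|$ holds throughout every cycle, for some $\varepsilon_0>0$. Before the pulse arrives the state lies in $\overline U$. During its arrival $p-q$ changes only by $O(\delta)$, and afterwards $|p|$ is bounded below. Hence the last term of (4.3) vanishes along all cycles if $\varepsilon<\varepsilon_0$. □

### 4.2 Solutions of the unperturbed loop

Here we take $\varepsilon=0$. A time $s$ is *quiet* if $p(s)\ne0$ and the solution avoids both sectors on $[s-\tau,s]$.

**Lemma 4.2** *Suppose $x(t_0)\in S_+$, $y(t_0)\ge0$, and $u\le0$ on $[t_0,t_0+\tau]$. Then there is a quiet time $s>t_0$ with $p(s)<0$ and $u\le0$ on $[t_0,s]$.*

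**Proof** While $p>0$, all commands are nonpositive, and $\theta$ and $y$ are positive after $t_0$.

Suppose $p$ never vanishes. By (F2), eventually $r\le\eta_0/2$ and

$$y(t)\ge(\lambda-\kappa)\int_{t-\tau}^tp\ge c_1p(t).$$

The command is then at most $-Kc_1p$, contradicting (F4).

At the first zero $z$ of $p$ we have $q(z)=-\theta(z)<0$. Thus the command is negative just before $z$, and $p(z+\tau)<0$. By (F3), $s=z+\tau$ is quiet. □

**Lemma 4.3** *A solution with a quiet time has a trigger time.*

**Proof** Let $p>0$ at the quiet time, so that $r\ge\eta$. The motion is free, and it reaches $\Sigma$ at a trigger time unless $\sigma_0$ becomes positive earlier.

At such an onset we have $0<r\le\eta_0$, $y\ge0$ and $x\notin\overline U$. These conditions force $w<0$. Lemma 4.2 then gives a new quiet time with $p<0$, and still $w<0$. Now $p$ and $w$ have the same sign, so by symmetry an early onset cannot occur again. □

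**Lemma 4.4** *Let $x$ be a solution on $\mathbb R$ that is bounded on $(-\infty,0]$, with $(p,q)\not\equiv0$. Then $x$ has a trigger time.*

**Proof** Suppose it has none. By Lemma 4.3, it has no quiet time either.

If the solution avoids both sectors on $[s-\tau,s]$, then $p(s)=0$, and $p$ and $u$ vanish from $s$ on. This cannot happen for arbitrarily negative $s$, since boundedness would then give $p\equiv q\equiv0$. So every sufficiently early interval of length $\tau$ contains a visit to a sector.

By Proposition 3.1(b), all these visits are to the same sector, say $S_+$. Hence there is $t_1$ with $u\le0$ on $(-\infty,t_1+\tau]$ and $p>0$ on $(-\infty,t_1]$. On the latter interval, boundedness gives $q\le0$, and Lemma 4.2 gives $y<0$. In particular, commands are issued there only inside $U$.

Suppose the solution avoids $U$ on an interval $[s-\tau,s]$ with $s\le t_1$. It then moves freely until it reaches $\Sigma$ or $y=0$. The first event is a trigger time. The second produces a quiet time by Lemma 4.2. Both are excluded, so every interval of length $\tau$ before $t_1$ contains a visit to $U$.

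By (F2), it follows that $r\ge-\eta e^{\nu\tau}$ on $(-\infty,t_1-\tau]$. Using $p\le\theta$ and (4.2), we obtain

$$\dot\theta=\lambda\theta+\nu q\ge\lambda'\theta,\qquad\lambda':=\lambda-\nu\eta e^{\nu\tau}>\kappa.$$

Thus $\theta=O(e^{\lambda't})$ as $t\to-\infty$.

The function $\omega=w-q$ satisfies $\dot\omega=\kappa\omega+(\kappa+\mu)q\le\kappa\omega$. At visits to $U$ we have $|\omega|\le(R+1)\theta$. So $e^{-\kappa t}\omega$ is nonincreasing and tends to zero along a sequence $t\to-\infty$. Therefore $\omega\le0$ and $y=\theta-\omega>0$, a contradiction. □

### 4.3 Global stability

**Theorem 4.5** *For all $0<\kappa<\lambda$ and $\mu,\tau>0$, some odd, homogeneous, piecewise linear law makes (4.1) GES.*

**Proof** We first show that, for small $\varepsilon>0$, all solutions under $\pi_\varepsilon$ are bounded. Suppose instead that $x^n$ is an unbounded solution for $\varepsilon_n\to0$. By Lemma 4.1, it has no trigger time once $n$ is large. Let $M_n(t)=\max_{s\le t}|x^n(s)|$. We claim that

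$$\limsup_{t\to\infty}\frac{|p^n(t)|+|q^n(t)|}{M_n(t)}\longrightarrow0\qquad(n\to\infty).\tag{4.5}$$

If not, then along a subsequence there are $t_n\to\infty$ at which this quotient is bounded away from zero. The functions $x^n(t_n+\cdot)/M_n(t_n)$ are bounded by one in the past and obey a common exponential bound in the future. A subsequence converges locally uniformly to a solution for $\pi_0$ that satisfies the assumptions of Lemma 4.4.

This limit therefore has a trigger time $T$ as described in Lemma 4.1, and it enters $\pm U$ immediately after $T$. Near its arc over $[T-5\tau/4,T]$, both $\sigma_0(\pm x)$ and the last term of (4.3) vanish. The remaining term vanishes outside $\pm U$. For large $n$, the first entry of the rescaled solution into $\pm U$ along this arc is thus a trigger time. This contradiction proves (4.5).

Let $L$ satisfy $|\pi_0(x)|\le L|p|$. Choose $\alpha<1/R$ with $(L+1)\alpha<\min\{\kappa,\lambda-\kappa\}$. Fix $n$ such that $\varepsilon_n$ and the upper limit in (4.5) are below $\alpha$, and drop the index. For large $t$,

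$$|p|+|q|\le\alpha M,\qquad|u|\le(L+1)\alpha M.$$

Since $M\to\infty$, there are arbitrarily late times with $|w|=M$. At each of them $|w|$ is strictly increasing, so $|w|=M$ holds from some time on. By symmetry, let $w>0$. Then $w\to\infty$, with exponential rate less than $\lambda$, and hence $P\to0$.

The solution now avoids $\pm U$ and has $y<0$. All commands are therefore nonnegative, so $P$ and $Q$ are eventually nondecreasing, and $p\le0$. There are two possibilities.

- If eventually $q\ge0$, the command is at least $K|p|$. By the mirror image of (F4), eventually $p=u=0$, and so $q\to0$.
- If $q<0$ for all large $t$, then $\int^\infty e^{\mu t}u\,dt<\infty$. Together with $P\to0$, this gives $(p,q)\to0$.

In both cases $u$ is integrable and $(p,q)\to0$. But then the last term of (4.3) tends to $+\infty$, a contradiction. So all solutions are bounded.

We apply this result to $(\lambda+\gamma,\kappa+\gamma,\mu-\gamma)$ with $0<\gamma<\mu$. By Lemma 2.2(c) and (a), we obtain an odd homogeneous law for which (4.1) is GES. Finally, we interpolate this law linearly on a fine centrally symmetric triangulation of $\mathbb R^3$ into cones. The error is an arbitrarily small multiple of $|x|$, so (2.2) preserves stability. □

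## 5 General plants and the inverted pendulum

It remains to incorporate the other modes of the plant. After that we turn to nonlinear plants and to the size of the gain.

### 5.1 Proof of Theorem 2.1

Let the rows of $C$ be left eigenvectors for the unstable eigenvalues, together with $\ell$. By stabilizability and (ii), no row of $B_1=CB$ vanishes. Choose an input direction $v$ such that no entry of $B_1v$ vanishes, and rescale the rows so that $B_1v=\mathbf 1$. Then

$$\tfrac d{dt}Cx=A_1Cx+B_1u,$$

and $(A_1,\mathbf 1)$ is the system (3.1) or (4.1). Let $\bar\pi$ be its stabilizing law from Theorem 3.3 or 4.5.

Let $\xi$ be the spectral component of $x$ for the eigenvalues on the imaginary axis, so that $\dot\xi=A_0\xi+B_0u$. If there are no such eigenvalues, omit $\xi$ below. The pair $(A_0,B_0)$ is controllable. We use the standard fact that such a pair, with spectrum on the imaginary axis, admits arbitrarily small $F$ for which $A_F=A_0+B_0F$ is Hurwitz [19].

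For small $F$, the Sylvester equation $XA_F=A_1X+B_1F$ has a solution $X=O(|F|)$. Put $\zeta=Cx-X\xi$ and

$$\pi(x)=Fe^{A_F\tau}\xi+v\,\bar\pi(\zeta).$$

The first term is the truncated predictor of [10]. With $\tilde u=u-F\xi$, a direct calculation gives

$$\dot\xi=A_F\xi+B_0\tilde u,\qquad\dot\zeta=A_1\zeta+(B_1-XB_0)\tilde u,$$

and, for $t\ge\tau$,

$$\tilde u(t)=v\,\bar\pi(\zeta(t-\tau))-F\int_{t-\tau}^te^{A_F(t-s)}B_0\tilde u(s)\,ds.$$

Thus $\zeta$ solves the closed loop of $\bar\pi$ up to a term of size $O(|F|)\max_{[t-\tau,t]}|\tilde u|$.

Take $\gamma$ from Lemma 2.2(b). Let $N_\zeta$ and $N_u$ be the suprema of $e^{\gamma s}|\zeta(s)|$ and $e^{\gamma s}|\tilde u(s)|$ over $0\le s\le t$. With a constant $c$ independent of $t$ and of small $F$,

$$N_\zeta\le c\|\psi\|+c|F|N_u,\qquad N_u\le c\|\psi\|+cN_\zeta+c|F|N_u.$$

For small $F$, both suprema are bounded by a multiple of $\|\psi\|$. Since $A_F$ is Hurwitz, $\xi$ decays exponentially, and so do $Cx$ and $u$. The remaining coordinates form a Hurwitz system driven by these signals. Hence (2.1) is GES. □

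### 5.2 Nonlinear plants

**Corollary 5.1** *Let $f$ be continuously differentiable with $f(0,0)=0$, and let its linearization satisfy the assumptions of Theorem 2.1. For every $\tau>0$ there are a piecewise linear $\pi$ and $\varepsilon>0$ such that the origin of*

$$\dot x(t)=f\big(x(t),\pi(x(t-\tau(t)))\big)$$

*is locally exponentially stable for every measurable delay with $|\tau(t)-\tau|\le\varepsilon$.*

**Proof** Take $\pi$ from Theorem 2.1 and $\varepsilon<\tau$. We view the equation as (2.1) with a perturbation $\Delta$. Since $\pi$ is Lipschitz, for $t\ge2\tau$ and as long as the solution stays in a small ball,

$$|\Delta(t)|\le(o(1)+O(\varepsilon))\max_{[t-4\tau,t]}|x|.$$

Here $o(1)$ refers to the radius of the ball. Gronwall's inequality controls $[0,2\tau]$. Then (2.2) shows that small solutions remain in the ball and decay exponentially. □

For the pendulum (1.1), let $\lambda>0>-\mu$ be the roots of $s^2+\frac b{ml^2}s-\frac gl$. The coordinates

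$$p=ml^2(\dot\varphi+\mu\varphi),\qquad q=ml^2(\dot\varphi-\lambda\varphi)$$

transform its linearization into (3.1). So the twelve-unit network (3.3) balances the pendulum locally, at any given delay.

The frictionless cart-pole has spectrum $\{\pm\lambda,0,0\}$. A controllable frictionless double pendulum on a cart has spectrum $\{\pm\lambda,\pm\kappa,0,0\}$ with $\kappa\ne\lambda$. Both are covered by Corollary 5.1.

### 5.3 The price of a long delay

For fixed $\lambda$ and $\mu$, the constants in (3.3) give a Lipschitz constant $e^{O(\tau)}$ as $\tau\to\infty$. No law avoids exponential growth.

**Proposition 5.2** *Let $\tau>\max\{1/\lambda,2/\nu\}$. If a continuous law with $|\pi(x)|\le L|x|$ near the origin makes (3.1) stable, then $L\ge e^{\lambda\tau-1}/\tau$.*

**Proof** Suppose $L$ is smaller. Start from the history $\varepsilon e^{\lambda t}(1,0)$ with arbitrarily small $\varepsilon>0$. We claim that

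$$\dot p>(\lambda-1/\tau)p,\qquad|q|<p$$

hold as long as the solution stays near the origin. Up to and including a first time of failure,

$$|u(t)|\le Lp(t-\tau)\le Le^{1-\lambda\tau}p(t)<p(t)/\tau.$$

So the first inequality cannot fail. If $|q|=p$ at that time, then $\frac d{dt}(p-|q|)\ge(\nu-2/\tau)p>0$, which is impossible at a first contact. Hence $p$ grows exponentially until the solution leaves a fixed neighborhood of the origin. □

## 6 Summary and future work

### 6.1 Summary

The critical delay of the inverted pendulum is a property of smooth feedback. A piecewise linear, time-invariant function of the delayed state stabilizes the linearized pendulum for every given delay and from every initial history. The same holds for all stabilizable linear plants with one or two simple real unstable poles and a controllable negative real pole. For nonlinear plants the conclusion is local.

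These are existence results. The gains are large, and the admissible errors in the model and in the delay are positive but may be very small.

### 6.2 Future work

Our construction does not cover three or more unstable poles, or unstable poles that are complex or repeated. It is also open whether a continuous law that is not homogeneous can stabilize the scalar plant $\dot x=\lambda x+u$ when $\lambda\tau\ge1$.

On the learning side, a small ReLU network is expressive enough to pass the critical delay. It remains to find out whether training methods such as those of [1, 2] can discover such a policy.
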